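# Towards a One-Page Generalization Proof for Inductive Collaborative Filtering: An Exchange Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive collaborative filtering represents each query user as a weighted combination of pretrained key users. Wu et al. (2021) bound its generalization gap by a quantity that depends only logarithmically on the number of key users. Their proof, like the textbook proof for $\ell_1$-bounded predictors, needs a Rademacher bound assembled from McDiarmid's inequality, symmetrization and contraction. In this paper, we replace that assembly by an inequality about a single observed rating, proved by exchanging the names of two random indices. The inequality exhibits the worst-case gap as the last value of a supermartingale, so one pass through the sample gives the tail bound. The proof takes about a page and invokes no result from learning theory. It covers every bounded Lipschitz loss and keeps the original rate and leading constant.

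## 1. Introduction

A recommender system sees a small fraction of a user-item rating matrix and must predict the rest. This is hardest for users who have rated few items. The IDCF model of Wu et al. (2021) serves such *query users* by combining embeddings already learned for a group of *key users*.

Two guarantees support this design. First, *combining key users loses no capacity relative to matrix factorization*. This is a line of linear algebra. Second, *weights that fit the observed ratings also fit unseen ones*. This is the main theorem of that work. With $M_k$ key users, $M_q$ query users and $T_q$ observed ratings, it states that with probability at least $1-\delta$ the generalization gap is uniformly

$$
O\left(2LHB\sqrt{\frac{2M_q\ln M_k}{T_q}}+\sqrt{\frac{\ln(1/\delta)}{T_q}}\right).\tag{1}
$$

Here $L$ is the Lipschitz constant of the loss, $H$ bounds each user's weights in $\ell_1$ norm, and $B$ bounds predicted ratings.

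If the loss were linear, the worst weights would be a vertex of a polytope, and a union bound would give the first term of (1). The difficulty is to pass from a nonlinear loss to linear predictions. The original proof delegates this step to a quoted Rademacher bound. So we ask: *is there a direct passage, short enough that nothing needs to be quoted?*

In this paper, we give one. Our contributions are the following.

1) We compare the centered loss of one rating directly with a randomly signed prediction. One identity and one inequality do the work of both symmetrization and contraction.

2) We use this comparison inside the exponential-moment estimate that gives the confidence term. The two inductions over the sample in the standard proof become one.

3) We obtain (1) with explicit constants, for signed as well as nonnegative weights, without convexity or smoothness of the loss.

## 2. Background

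Let $\mathbf P_k\in\mathbb R^{M_k\times d}$ and $\mathbf Q\in\mathbb R^{N\times d}$ have as rows the key-user embeddings $\mathbf p_u$ and the item embeddings $\mathbf q_i$. We take $M_k\ge2$. A weight matrix $\mathbf C\in\mathbb R^{M_k\times M_q}$ has one column $\mathbf c_{u'}$ for each query user. The true rating matrix $R_q=\{r_{u'i}\}$ is fixed. For an index $x=(u',i)\in[M_q]\times[N]$, the prediction and its loss are

$$
f_x(\mathbf C)=\mathbf c_{u'}^\top\mathbf P_k\mathbf q_i,
\qquad
g_x(\mathbf C)=l\big(r_{u'i},f_x(\mathbf C)\big).
$$

The observed indices $\mathcal S_q=(x_1,\dots,x_{T_q})$ are drawn independently from an arbitrary distribution $\mathcal P$. The population and training errors are

$$
\mathcal D(\mathbf C)=\mathbb E_{x\sim\mathcal P}\,g_x(\mathbf C),
\qquad
\mathcal D_{\mathcal S_q}(\mathbf C)=\frac1{T_q}\sum_{t=1}^{T_q}g_{x_t}(\mathbf C).
$$

As in the original generalization proof, $\mathbf P_k$ and $\mathbf Q$ are fixed and only $\mathbf C$ varies. We write $\mathcal C$ for the set of matrices whose columns all lie in one chosen polytope from the following list.

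| Column constraint | Vertices | Number $m$ of vertices |
|---|---|---|
| $\mathbf c\ge0,\ \lVert\mathbf c\rVert_1=H$ | $H\mathbf e_u$ | $M_k$ |
| $\mathbf c\ge0,\ \lVert\mathbf c\rVert_1\le H$ | $\mathbf 0,\ H\mathbf e_u$ | $M_k+1$ |
| $\lVert\mathbf c\rVert_1\le H$ | $\pm H\mathbf e_u$ | $2M_k$ |

Thus $\mathcal C$ has $m^{M_q}$ vertices. Wu et al. (2021) state their bound for the second constraint and carry out their computation for the first.

## 3. Methodology

Our starting observation concerns the weights that are worst for a given rating. Their population error is their average loss on a fresh rating. After exchanging the names of the two ratings, we are comparing *two weight matrices on the same rating*, which is exactly what the Lipschitz condition controls. We state the results here and give complete proofs in Appendix B.

### 3.1 Representation Capacity

We include the capacity guarantee for completeness and claim no simplification of it.

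**Theorem 1** (Wu et al., 2021). *Suppose $\mathbf P_k$ has rank $d$. If a factorization $\tilde{\mathbf P}_q\mathbf Q^\top$ has training error below $\epsilon$, then so does $\mathbf C^\top\mathbf P_k\mathbf Q^\top$ for some real matrix $\mathbf C$.*

### 3.2 Generalization Ability

**Theorem 2.** *Let $L,B,H,b>0$, and suppose that*

1) *$l(r,\cdot)$ is $L$-Lipschitz on the predictions attained over $\mathcal C$;*

2) *$|\mathbf p_u^\top\mathbf q_i|\le B$ for every key user $u$ and item $i$;*

3) *all values $g_x(\mathbf C)$ with $\mathbf C\in\mathcal C$ lie in an interval of length $b$.*

*Then for each $\delta\in(0,1)$, with probability at least $1-\delta$, every $\mathbf C\in\mathcal C$ satisfies*

$$
\mathcal D(\mathbf C)-\mathcal D_{\mathcal S_q}(\mathbf C)
\le 2LHB\sqrt{\frac{2M_q\ln m}{T_q}}+b\sqrt{\frac{2\ln(1/\delta)}{T_q}}.\tag{2}
$$

Since $\ln m\le2\ln M_k$, this gives (1) under all three constraints. Under the first, the leading term is identical to that of (1). The confidence term does not involve $L$, $H$ or $B$. Applying the theorem to both $l$ and $-l$ bounds the absolute gap, with $2/\delta$ in place of $1/\delta$.

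These are the hypotheses used in the original proof. That proof assumes a loss bounded by a constant just before its Lemma 1, and applies the bound $B$ to key users' predictions in its last step. The original statement attaches $B$ to query users' predictions instead. Appendix A covers that reading too.

## 4. Comparison with Existing Works

**Rademacher Bounds.** The simplest earlier proof we know is the standard one for $\ell_1$-bounded predictors (Bartlett & Mendelson, 2002; Kakade et al., 2008; Shalev-Shwartz & Ben-David, 2014, Chapter 26). Written out for this model, it has six steps:

1. Concentrate the worst-case gap around its mean using its Doob martingale (McDiarmid, 1989).
2. Introduce a second sample and move its expectation outside the supremum.
3. Insert random signs by symmetry between the two samples.
4. Split the supremum to reach the Rademacher average of the losses.
5. Remove the loss by the contraction principle, a second induction over the sample (Ledoux & Talagrand, 1991; Meir & Zhang, 2003).
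6. Bound the remaining linear maximum over the vertices (Massart, 2000).

Wu et al. (2021) import steps 1–5 as their Lemma 1, citing Mohri et al. (2012), and work out step 6.

In our proof, steps 2–5 are replaced by the two displays (4) and (5), which concern a single rating and are about as long as the inductive step of contraction alone. The Rademacher average of the losses never appears, nor does the mean of the worst-case gap. We retain the exponential-moment method of Hoeffding (1963) and Azuma (1967), and Massart's argument for step 6. Both are proved in place from one scalar estimate.

**Stability and Contraction.** Exchanging a training point with a fresh point is the basic identity of stability analysis (Bousquet & Elisseeff, 2002). We apply it to a maximizer of the gap, which need not be stable. Carrying an arbitrary offset, and removing an absolute value by ordering two maximizers, come from the contraction proof of Meir & Zhang (2003); see also Maurer (2016). The inequality in our Lemma 1 can also be obtained by chaining one step of symmetrization with one step of contraction. Our contribution is its direct proof and its use for the whole tail bound.

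**Random Playout.** Potentials that combine past losses with randomly signed future terms are due to work in online learning, notably Rakhlin et al. (2012). A version with future terms $2L\sigma_j f(x_j)$ appears, for example, in Wu, Sima & Szpankowski (2024). Our potential has this form with centered losses. Those works use it to construct a forecaster, whereas we need neither a forecaster nor a minimax argument.

**Matrix Completion Bounds.** Related guarantees treat low rank (Srebro et al., 2004), bounded trace norm (Shamir & Shalev-Shwartz, 2014) and norm-constrained factors (Moridomi et al., 2018). They allow both factors to vary, while the theorem studied here fixes the pretrained embeddings.

## 5. Conclusions and Outlook

The generalization bound for IDCF follows from one exchange of indices, one pass through the sample and a count of vertices. Linearity of the model is used only in that count. The rest of the argument therefore applies to nonlinear prediction networks as well, leaving only the initial value of the potential to be estimated.

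## References

Azuma, K. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 19, 1967.

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3, 2002.

Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2, 2002.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

Kakade, S. M., Sridharan, K., and Tewari, A. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. In *NeurIPS*, 2008.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Massart, P. Some applications of concentration inequalities to statistics. *Ann. Fac. Sci. Toulouse Math.*, 9, 2000.

Maurer, A. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

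Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.

Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*. MIT Press, 2012.

Moridomi, K., Hatano, K., and Takimoto, E. Tighter generalization bounds for matrix completion via factorization into constrained matrices. *IEICE Trans. Inf. Syst.*, 2018.

Rakhlin, A., Shamir, O., and Sridharan, K. Relax and localize: from value to algorithms. arXiv:1204.0870, 2012.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.

Shamir, O. and Shalev-Shwartz, S. Matrix completion with the trace norm: learning, bounding, and transducing. *JMLR*, 15, 2014.

Srebro, N., Alon, N., and Jaakkola, T. S. Generalization error bounds for collaborative prediction with low-rank matrices. In *NeurIPS*, 2004.

Wu, C., Sima, J., and Szpankowski, W. Oracle-efficient hybrid online learning with unknown distribution. arXiv:2401.15520, 2024.

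Wu, Q., Zhang, H., Gao, X., Yan, J., and Zha, H. Towards open-world recommendation: an inductive model-based collaborative filtering approach. In *ICML*, 2021. arXiv:2007.04833.

# Appendix

## A. Discussion on the Hypotheses

This section is not used in the proofs.

**Bounding Query Predictions.** Suppose $B$ bounds $|f_x(\mathbf C)|$ for all $x$ and all $\mathbf C\in\mathcal C$. Taking a column equal to $H\mathbf e_u$ gives $|\mathbf p_u^\top\mathbf q_i|\le B/H$. Theorem 2 then gives (2) with $B$ in place of $HB$. This implies (1) whenever $H\ge1$, which includes normalized attention weights.

**The Remaining Cases Are False.** Take $M_qN=2T_q$, uniform $\mathcal P$, $R_q=0$, $l(r,\hat r)=\min(|r-\hat r|,1)$ and the second column constraint. Suppose every 0/1 prediction matrix is attainable. Predicting 0 on the sample and 1 elsewhere then gives a gap of at least $1/2$ for every sample. This happens in each of the following cases, although (1) tends to zero as $T_q\to\infty$ with $L=B=1$ and $\delta$ fixed.

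- *A single key user.* Take $M_k=N=H=1$, with key prediction 1.
- *A bound on query predictions when $H<1$.* Take $M_k=2$, $N=1$ and $H=1/T_q$, with both key predictions equal to $1/H$.
- *A bound imposed only by discarding weights whose predictions exceed $B$.* Take $M_q=H=1$, $M_k=N=d$, $\mathbf P_k=N\mathbf I$ and $\mathbf Q=\mathbf I$.

## B. Proofs in Section 3

### B.1 Proof of Theorem 1

Set $\mathbf C^\top=\tilde{\mathbf P}_q(\mathbf P_k^\top\mathbf P_k)^{-1}\mathbf P_k^\top$. Then $\mathbf C^\top\mathbf P_k=\tilde{\mathbf P}_q$, so the two models make the same predictions. ∎

### B.2 Proof of Theorem 2

Write $T=T_q$, and write $\max F$ for $\max_{\mathbf C\in\mathcal C}F(\mathbf C)$. All functions below are continuous on the compact set $\mathcal C$, and all expectations are finite sums.

**Lemma 1** (Exchange). *Let $x\sim\mathcal P$, and let $\sigma$ be an independent uniform sign. For every fixed continuous $A:\mathcal C\to\mathbb R$,*

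$$
\mathbb E\max\,(A+\mathcal D-g_x)\ \le\ \mathbb E\max\,(A+2L\sigma f_x).\tag{3}
$$

*Proof.* For each index $x$, choose a maximizer $\mathbf C_x$ of $A+\mathcal D-g_x$. Let $y$ be an independent copy of $x$. Then $\mathbb EA(\mathbf C_x)=\mathbb EA(\mathbf C_y)$ and $\mathbb E\mathcal D(\mathbf C_x)=\mathbb Eg_y(\mathbf C_x)=\mathbb Eg_x(\mathbf C_y)$. So the left side of (3) equals

$$
\mathbb E\Big[\tfrac12A(\mathbf C_y)+\tfrac12A(\mathbf C_x)+g_x(\mathbf C_y)-g_x(\mathbf C_x)\Big].\tag{4}
$$

Fix $x,y$. The Lipschitz condition gives a sign $s\in\{-1,1\}$ with $g_x(\mathbf C_y)-g_x(\mathbf C_x)\le Ls\,\big(f_x(\mathbf C_y)-f_x(\mathbf C_x)\big)$. The bracket in (4) is therefore at most

$$
\tfrac12(A+2Lsf_x)(\mathbf C_y)+\tfrac12(A-2Lsf_x)(\mathbf C_x)
\ \le\ \tfrac12\max(A+2Lf_x)+\tfrac12\max(A-2Lf_x).\tag{5}
$$

The last expression has expectation equal to the right side of (3). ∎

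We also use a scalar estimate. If $\mathbb EY=0$ and $|Y|\le a$ with $a>0$, then

$$
\mathbb Ee^{\lambda Y}\le\cosh(\lambda a)\le e^{\lambda^2a^2/2}.\tag{6}
$$

For the first inequality, average the convexity bound $e^{\lambda Y}\le\cosh(\lambda a)+(Y/a)\sinh(\lambda a)$. For the second, compare Taylor series using $(2n)!\ge2^nn!$.

**The Potential.** Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs, independent of the sample. Let $\mathbb E_t$ denote expectation given $x_1,\dots,x_t$. For $0\le t\le T$, define

$$
V_t=\mathbb E_t\max\Big(\sum_{j\le t}(\mathcal D-g_{x_j})+\sum_{j>t}2L\sigma_jf_{x_j}\Big).
$$

Then $V_0$ is a constant, and $V_T=T\max(\mathcal D-\mathcal D_{\mathcal S_q})$ is the quantity to be bounded.

**One Pass Through the Sample.** The sums defining $V_t$ and $V_{t-1}$ differ only in their $t$-th term. The sum $A$ of the other terms is independent of $(x_t,\sigma_t)$. Applying Lemma 1 with $A$ held fixed, and then averaging over $(x_j,\sigma_j)_{j>t}$, gives

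$$
\mathbb E_{t-1}V_t\le V_{t-1}.
$$

Changing $x_t$ alone moves the function maximized in $V_t$ by at most $b$ at every point. Hence $|V_t-\mathbb E_{t-1}V_t|\le b$, and (6) gives, for $\lambda>0$,

$$
\mathbb E_{t-1}e^{\lambda V_t}\le e^{\lambda V_{t-1}+\lambda^2b^2/2}.
$$

Iterating and applying Markov's inequality, we get $\Pr(V_T>V_0+z)\le e^{-\lambda z+T\lambda^2b^2/2}$. Take $z=b\sqrt{2T\ln(1/\delta)}$ and $\lambda=z/(Tb^2)$. Then, with probability at least $1-\delta$,

$$
V_T\le V_0+b\sqrt{2T\ln(1/\delta)}.\tag{7}
$$

**The Initial Value.** The function maximized in $V_0$ is linear, so its maximum is attained at one of the $K=m^{M_q}$ vertices of $\mathcal C$. At each vertex, its $T$ terms are independent, centered and bounded in absolute value by $a=2LHB$. For $\eta>0$, Jensen's inequality and (6) give

$$
e^{\eta V_0}\le\sum_{\mathbf C\text{ vertex}}\mathbb E\exp\Big(\eta\sum_{j=1}^T2L\sigma_jf_{x_j}(\mathbf C)\Big)\le Ke^{T\eta^2a^2/2}.
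$$

Choosing $\eta=a^{-1}\sqrt{2\ln K/T}$ yields $V_0\le2LHB\sqrt{2TM_q\ln m}$. Substituting this into (7) and dividing by $T$ proves (2). ∎
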